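# Pivoting with Unknown Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pivot rules that never see the numbers in their input. After each pivot, such a rule is told which optimality conditions are violated, but not by how much. Many classical rules are of this kind, and the known deterministic bounds for them are exponential. We show that the weak feedback is not the cause.

We give a deterministic rule of this kind that solves every $n$-dimensional P-matrix linear complementarity problem in $O(n^5)$ pivots. The same method solves Markov decision processes and turn-based stochastic games in polynomially many switches, for any discount factor. For the simplex method with $d$ variables and $m$ constraints we obtain $m^{\log_2 d+O(1)}$ pivots, which matches the Kalai–Kleitman diameter bound up to a polynomial factor. If arbitrary vertices may be queried, $O(n^3)$ queries find the sink of any realizable unique sink orientation. These bounds count pivots and queries: the rules are computable, but we do not give efficient implementations.

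## 1 Introduction

The simplex method, policy iteration and principal pivoting all work by repairing one violated optimality condition after another. A *pivot rule* chooses which one to repair. Rules fall into two families, according to what they may look at.

*Numerical* rules, such as Dantzig's rule and steepest edge, compare the sizes of the violations. *Sign-only* rules use only the list of violated conditions, together with their own history. The rules of Bland, Murty, Cunningham and Zadeh belong to the second family, as do Random-Edge and Random-Facet. Each of these six has a superpolynomial lower bound (Avis and Chvátal, 1978; Murty, 1978; Friedmann et al., 2011; Avis and Friedmann, 2017; Disser et al., 2023). It is natural to suspect a common cause: perhaps signs carry too little information to guide any rule.

*Unique sink orientations* (USOs) are the standard model for this question (Stickney and Watson, 1978; Szabó and Welzl, 2001). An algorithm queries a vertex of an $n$-cube, learns the directions of its edges, and pays only for queries. The orientations that come from P-matrix linear complementarity problems (P-LCPs) are called *realizable*. They are a tiny fraction of all USOs (Foniok et al., 2014). Even so, the best query bounds for them have been the exponential bounds that hold for all USOs. Weber and Widmer (2023) highlight the open question of whether realizability can be exploited. Do polynomially many queries suffice for realizable orientations? If so, do they suffice for a pivot rule, which must walk along improving edges?

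We answer both questions affirmatively, using an idea from algorithmic fairness. Gillen, Jung, Kearns and Roth (2018) repeatedly solve a linear program whose constraints depend on a hidden metric. Their only information about the metric comes from an oracle that lists violated constraints. They act on the guesses of mistake-bounded estimators, although these guesses need not jointly come from any one metric. The structure of the program then shows that every bad round exposes a mistake, so bad rounds are few. A sign-only rule receives the same kind of feedback, and we show that it can be analyzed in the same way.

### 1.1 Our Results and Techniques

Our rules know the kind of problem, its dimensions, and the names of its variables or actions. The coefficients are hidden, and may be arbitrary real numbers.

**Theorem** (Informal). There are deterministic sign-only algorithms with the following guarantees.

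1. (Queries) The sink of any realizable USO of the $n$-cube is found with $O(n^3)$ queries. (Theorem 1.)
2. (Principal pivoting) Any $n$-dimensional P-LCP is solved in $O(n^5)$ pivots. (Corollary 1.)
3. (Strategy iteration) Any discounted Markov decision process or turn-based stochastic game with $n$ states and $m$ actions is solved in $O(m^2n^3\log(2m/n))$ improving switches. (Corollary 1.)
4. (Simplex) Any nondegenerate linear program over a polytope, with $d$ variables and $m$ constraints, is solved in $m^{\log_2 d+O(1)}$ improving pivots. (Theorem 3.)

Items 2–4 hold from every starting vertex. The table compares our bounds with the best sign-only bounds that we know of.

| Problem | Earlier, deterministic | Earlier, randomized | Here, deterministic |
|---|---|---|---|
| P-LCP, arbitrary queries | $O(1.61^n)$ | exponential | $O(n^3)$ |
| P-LCP, pivots | exponential | exponential | $O(n^5)$ |
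| Games with two actions per state | exponential | $2^{O(\sqrt n)}$ | $O(n^5)$ |
| Simplex method with $m=2d$ | exponential | $2^{O(\sqrt d)}$ | $d^{O(\log d)}$ |

A rule that could read the input could solve it first and choose a short path afterwards. Our rules cannot do this, because everything they learn comes from the vertices they visit.

The starting point is that each problem has only $2^{\mathrm{poly}}$ distinguishable instances. An estimator that takes a vote among the instances consistent with the feedback can therefore be wrong only polynomially often.

There is a tension between learning and pivoting. A learner wants to query the places where its guesses are doubtful, but a pivot rule can only take an improving edge from its current position. A small class of instances is not enough, even if each instance has a short path. Consider a binary tree of depth $n$ whose leaves all feed into a path of length $2^n$ ending at the goal, and give one hidden leaf a direct arc to the goal. There are only $2^n$ instances, and each has a route of length $n+1$. Yet every deterministic rule takes the long path on some instance.

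We must therefore show that the *guesses themselves* contain a short path, either to a solution or to a place where the estimator will learn. The guesses need not describe any actual instance, so diameter bounds do not apply to them. What we can use is that any *few* confident guesses hold together in some actual instance.

Section 3 treats the easy case of arbitrary queries. Section 4 gives the pivot rule for complementarity problems and games, and Section 5 treats the simplex method.

### 1.2 Additional Related Work

The $O(1.61^n)$ query bound is due to Szabó and Welzl (2001). Schurr and Szabó (2004) prove a nearly quadratic deterministic lower bound for abstract acyclic USOs. Polynomial bounds are known for special classes, including K-matrix problems (Foniok et al., 2009) and Matoušek-type orientations (Weber and Widmer, 2023).

The subexponential randomized bounds come from Random-Facet and its variants (Kalai, 1992a; Ludwig, 1995; Matoušek et al., 1996; Gärtner, 2002; Hansen and Zwick, 2015). Mansour and Singh (1999) give exponential bounds for policy iteration that do not depend on the discount factor. Numerical rules are strongly polynomial when the discount factor is fixed (Ye, 2011; Hansen et al., 2013).

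Disser et al. (2025) prove lower bounds for whole classes of pivot rules, defined by limits on their information and memory. For the decision processes and games studied here, our results show that superpolynomial lower bounds cannot extend to all rules that remember the improving sets they have seen.

Voting among consistent hypotheses is the classical halving algorithm (see Littlestone, 1988). Bei et al. (2013) solve problems with hidden inputs by proposing solutions to guessed inputs. The closest result to our warmup is by Komargodski et al. (2019). They use halving to show that total search problems have polynomial query complexity when the black box has a short description. Up to a constant factor, Theorem 1 can be derived from their principle, the pairwise characterization of USOs by Szabó and Welzl, and the count of Foniok et al. (2014). We have not seen this consequence stated. Their argument needs unrestricted queries, and so it does not give our main results, Theorems 2 and 3.

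The recursion in Section 4 is the one underlying Murty's rule and Random-Facet. The recurrence in Section 5 comes from Kalai and Kleitman (1992) and its monotone version (Kalai, 1992b). Our contribution is to make both work with guesses in place of a known instance.

## 2 Model and Preliminaries

### 2.1 Grids and Violation Feedback

Let $E$ be a set of $m$ *actions*, partitioned into nonempty *blocks* $E_1,\dots,E_n$. A *subgrid* is a set $F\subseteq E$ that meets every block. A *vertex* is a subgrid with exactly one action in each block. When all blocks have size two, the grid is the $n$-cube. For a vertex $v$ and an action $e\notin v$, let $v[e]$ be the vertex obtained by replacing the action of $v$ in the block of $e$ with $e$.

**Definition 1.** An *outmap* $s$ assigns to each vertex $v$ a set $s(v)\subseteq E\setminus v$ of *improving* actions. A vertex $v\subseteq F$ is a *sink of $F$* if $s(v)\cap F=\emptyset$. The outmap is a *USO* if the arcs $v\to v[e]$, for $e\in s(v)$, give every edge exactly one direction, and every subgrid has exactly one sink.

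Ties in the input can produce several sinks. The following weaker condition allows for them.

**Definition 2.** An outmap is *regular* if every subgrid has a sink and the following holds. Whenever a subgrid $G\subseteq F$ contains a sink of $F$, every sink of $G$ is a sink of $F$.

Every USO is regular, since a sink of $F$ that lies in $G$ is the unique sink of $G$.

**Definition 3.** A *sign-only pivot rule* for a class $\mathcal C$ of outmaps operates as follows.

1. An adversary fixes $s\in\mathcal C$ and a starting vertex $v$. The rule is given $\mathcal C$, $v$ and $s(v)$.
2. While $s(v)\ne\emptyset$, the rule chooses some $e\in s(v)$, moves to $v[e]$, and observes $s(v[e])$. This is one *pivot*.

A *query algorithm* may instead observe $s$ at any vertex it chooses.

### 2.2 Complementarity Problems and Stochastic Games

**P-LCPs.** An instance consists of a vector $q\in\mathbb R^n$ and a matrix $M\in\mathbb R^{n\times n}$ whose principal minors are all positive. The goal is to find $w,z\ge0$ with $w=Mz+q$ and $w_iz_i=0$ for all $i$.

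The blocks are the pairs of variables $\{w_i,z_i\}$. A vertex $v$ determines a unique solution of $w=Mz+q$ in which the variables outside $v$ are zero. The set $s(v)$ consists of the partners of the variables that are negative in this solution. Thus a sink of $E$ solves the problem. If no variable of any vertex is zero in that vertex's solution, then $s$ is a USO (Stickney and Watson, 1978). These are the realizable USOs.

**Games.** A turn-based stochastic game has $n$ states, each owned by Max or Min, and $m$ actions, each belonging to one state. Action $e$ has a reward $r_e\in\mathbb R$ and a distribution $P_e$ over next states. The discount factor is $\gamma\in(0,1)$. A Markov decision process is a game in which Max owns every state.

The blocks are the action sets of Max's states, so vertices are Max's strategies. Let $x^v\in\mathbb R^n$ be the value of $v$ against a best response of Min. An action $e$ at a Max state $i$ belongs to $s(v)$ if
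$$r_e+\gamma\langle P_e,x^v\rangle>x^v_i .$$
Pivoting is then strategy iteration with one switch at a time. The rule knows the states, their owners and their action sets. It does not know $r$, $P$ or $\gamma$.

**Lemma 1.** The outmap of every P-LCP and of every game is regular.

*Proof.* In both cases we define a vector $x^F$ for each subgrid $F$, such that a vertex $v\subseteq F$ is a sink of $F$ exactly when $x^v=x^F$, and such that some such vertex exists. This suffices. Suppose that $t\subseteq G\subseteq F$ is a sink of $F$ and that $v$ is a sink of $G$. Then $t$ is also a sink of $G$, and so $x^v=x^G=x^t=x^F$.

For a P-LCP, let $x^F$ be the solution of $w=Mz+q$ in which variables outside $F$ are zero, and each block contained in $F$ is nonnegative with at least one zero. It exists and is unique, because P-matrices are closed under principal pivots and principal submatrices, and every P-LCP has exactly one solution (Cottle et al., 1992). A vertex $v\subseteq F$ is a sink of $F$ exactly when $x^v$ satisfies these conditions. Deleting a zero variable from each block contained in $F$ gives such a vertex.

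For a game, consider the operator that sends $x$ to the vector whose $i$th entry is the best value of $r_e+\gamma\langle P_e,x\rangle$ for the owner of $i$, with Max restricted to $F$. It is a contraction, and its unique fixed point $x^F$ is the value of the restricted game (Shapley, 1953). A vertex $v\subseteq F$ is a sink of $F$ exactly when $x^v$ is fixed by this operator. Choosing a maximizing action for $x^F$ at each Max state gives such a vertex. ∎

### 2.3 Linear Programs

We maximize $\langle c,x\rangle$ over a nonempty bounded polyhedron
$$P=\{x\in\mathbb R^d:\langle a_i,x\rangle\le b_i\text{ for all }i\in[m]\}.$$
Boundedness implies $m\ge d+1\ge2$. We make the usual assumption that exactly $d$ constraints are tight at each vertex, which lexicographic perturbation of $b$ enforces. The set $B$ of these constraints is the vertex's *basis*.

Write $c=\sum_{i\in B}y_ia_i$, and let $s(B)=\{i\in B:y_i<0\}$. Pivoting on $i\in s(B)$ relaxes constraint $i$ and follows an edge to a basis $B-i+j$, with $j\notin B$. We say that $j$ *enters*. The objective strictly increases.

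A sign-only simplex rule knows $m$ and $d$. At each vertex it visits, it observes only $B$ and $s(B)$. The *type* of a program is its set of vertex bases together with the map $s$. The type determines the outcome of every pivot, since exactly two vertex bases contain $B-i$.

For $I\subseteq[m]$, let $P_I$ be the face on which the constraints in $I$ are tight. Call $B$ *$I$-optimal* if $s(B)\subseteq I\subseteq B$. Its vertex then maximizes the objective over $P_I$, because every $x\in P_I$ satisfies
$$\langle c,x\rangle=\sum_{i\in B}y_i\langle a_i,x\rangle\le\sum_{i\in B}y_ib_i .$$

### 2.4 Counting Instances

**Lemma 2** (Warren, 1968; Pollack and Roy, 1993). Let $K\ge p$ and $D\ge1$. Any $K$ real polynomials of degree at most $D$ in $p$ variables take at most $(22DK/p)^p$ sign patterns in $\{-,0,+\}^K$.

After padding the list if $K<p$, the logarithm of the number of patterns is always at most $p\log(22DK)$. The first part of the next lemma is due to Foniok et al. (2014) in the nondegenerate case.

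**Lemma 3.** Let $N$ be the number of distinct outmaps or types. Then:

1. $\log N=O(n^3)$ for P-LCPs;
2. $\log N=O(mn^2\log(2m/n))$ for games;
3. $\log N=O(md^2\log m)$ for linear programs.

*Proof.* In each case we give polynomials whose signs determine the outmap or type, and apply Lemma 2.

For a P-LCP, Cramer's rule expresses the sign of each variable at each vertex as the sign of a product of two determinants. This gives $n2^n$ polynomials of degree at most $2n$ in $n^2+n$ variables.

For a game, take the $m(n+1)$ entries of the $r_e$ and the $\gamma P_e$ as variables. A pair $\pi$ of strategies has value $x^\pi=(\mathrm{Id}-\gamma P_\pi)^{-1}r_\pi$. For an action $e$ at state $i$, call $r_e+\gamma\langle P_e,x^\pi\rangle-x_i^\pi$ its advantage. Multiplying the advantage by $\det(\mathrm{Id}-\gamma P_\pi)>0$ gives a polynomial of degree at most $n+1$. There are at most $m(m/n)^n$ such polynomials. Their signs identify the pairs in which Min best responds, namely those where all of Min's advantages are nonnegative. The signs of Max's advantages at these pairs then give $s$.

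For a linear program, Cramer's rule expresses the signs of all slacks and multipliers through two families of determinants. These are the $d\times d$ determinants with rows among $a_1,\dots,a_m,c$, and the $(d+1)\times(d+1)$ determinants with rows among the $(a_i,b_i)$. There are at most $2(m+1)^{d+1}$ of them, of degree at most $d+1$, in $m(d+1)+d$ variables. ∎

## 3 Warmup: The Unrestricted Query Case

### 3.1 Outline of the Solution

We guess the outmap at each vertex by a separate vote. If some vote has no majority, querying that vertex is informative whatever the answer. If every vote has a majority, we show that some vertex is guessed to be the sink. Querying it either finishes the search or exposes a mistake.

### 3.2 The Estimator

All our algorithms use the same estimator. Given a class $\mathcal C$ of size $N$, it maintains the *version space* $V\subseteq\mathcal C$ of members that agree with every observation so far. It updates $V$ after each observation.

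**Lemma 4.** Suppose a run contains $J$ disjoint time intervals, during each of which $|V|$ falls to at most $1-\delta$ times its value at the start of the interval. Then $J\le(\ln N)/\delta$. If $\delta=1/2$, then $J\le\log_2N$.

*Proof.* The set $V$ never grows and always contains the truth. Hence $1\le N(1-\delta)^J$. ∎

When $\delta=1/2$, we say that the interval *halves* $V$.

### 3.3 The Algorithm

If more than half of $V$ agrees on the outmap at $v$, let $\hat s(v)$ be this common value.

> **Algorithm 1.** Repeat until a sink of $E$ has been queried:
>
> 1. If $\hat s$ is undefined at some vertex, query that vertex.
> 2. Otherwise, query a vertex with $\hat s(v)=\emptyset$.

To see that the second step is possible, we use a known bijection. We include a proof for completeness.

**Lemma 5** (Szabó and Welzl, 2001; Gärtner et al., 2008). For a USO $s$, let $\kappa_i(v)=|E_i|-1-|s(v)\cap E_i|$. Then $\kappa$ is a bijection from the vertices to $\Lambda=\prod_i\{0,\dots,|E_i|-1\}$.

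*Proof.* Fix $k\in\Lambda$, and count the subgrids with $k_i+1$ actions in each block $i$ according to their sinks. This gives
$$\sum_v\prod_i\binom{\kappa_i(v)}{k_i}=\prod_i\binom{|E_i|}{k_i+1}=\sum_{\alpha\in\Lambda}\prod_i\binom{\alpha_i}{k_i}.$$
The matrix with entries $\prod_i\binom{\alpha_i}{k_i}$, indexed by $k,\alpha\in\Lambda$ in lexicographic order, is triangular with unit diagonal. So every $\alpha$ occurs exactly once as a value of $\kappa$. ∎

**Theorem 1.** For any class of $N$ USOs, Algorithm 1 queries the sink within $\log_2N+1$ queries. For realizable USOs of the $n$-cube, this is $O(n^3)$.

*Proof.* Suppose $\hat s$ is defined everywhere, and define $\hat\kappa$ from it as in Lemma 5. Two strict majorities intersect. So for any vertices $u\ne v$, some member of $V$ agrees with $\hat s$ at both. Lemma 5, applied to that member, gives $\hat\kappa(u)\ne\hat\kappa(v)$. Thus $\hat\kappa$ is injective, and hence onto $\Lambda$. The vertex mapped to $(|E_i|-1)_i$ has $\hat s(v)=\emptyset$, so the algorithm is well defined.

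A query in step 1 halves $V$, since no answer has a majority. A query in step 2 either finds the sink or contradicts a majority. Lemmas 4 and 3 finish the proof. ∎

## 4 The Full Algorithm on Grids

We now require every move to be an improving pivot. Throughout this section, $\mathcal C$ is any class of $N$ regular outmaps.

### 4.1 Outline of the Solution

The usual recursion solves a subgrid $F$ by first solving it without some action $e$. If $e$ then turns out to be improving, it pivots on $e$ and solves the subgrid in which $e$ is forced. The two recursive calls can lead to exponentially many pivots.

Before recursing, we ask the estimator for a sink of $F$. There are two cases.

1. A majority agrees on a sink. We walk directly toward it. Within $n$ pivots, we either reach a sink or refute the majority (Lemma 6).
2. There is no such majority. We recurse. Whichever sink we eventually reach, at least half of $V$ did not regard it as a sink (Lemma 7).

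Nested calls may be charged to the same mistake. This costs only a factor equal to the depth of the recursion.

### 4.2 The Algorithm

Let $F|e$ be the subgrid obtained from $F$ by deleting the other actions in the block of $e$. The current vertex $v$ and the version space $V$ are global. The rule calls $\mathrm{Solve}(E)$, and resolves all free choices in a fixed order.

> **Algorithm 2.** $\mathrm{Solve}(F)$, called with $v\subseteq F$:
>
> 1. If $v$ is a sink of $F$, return.
> 2. If some vertex $t$ is a sink of $F$ for more than half of $V$, make an **attempt**: keeping $t$ fixed, pivot on elements of $s(v)\cap t$ until this set is empty. Then go to step 1.
> 3. Otherwise, **branch**:
>    - Choose $e\in F\setminus v$ and call $\mathrm{Solve}(F-e)$.
>    - If now $e\in s(v)$, pivot on $e$ and call $\mathrm{Solve}(F|e)$.
>    - Return.

An attempt *succeeds* if it ends at a sink of $F$, and *fails* otherwise.

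**Lemma 6.** An attempt stays in $F$ and makes at most $n$ pivots. A failed attempt halves $V$.

*Proof.* Each pivot uses an action of $t\subseteq F$ and increases $|v\cap t|$ by one. This proves the first statement.

When the attempt ends, $v$ is a sink of the subgrid $G=v\cup t$. Suppose it is not a sink of $F$. Both facts are determined by the observed set $s(v)$, so they hold for every surviving $s'\in V$. Since $s'$ is regular, $G$ contains no sink of $F$ under $s'$. In particular, $t$ is not one. The whole majority that voted for $t$ has therefore been removed. ∎

**Lemma 7.** $\mathrm{Solve}(F)$ terminates at a sink of $F$. If the call branches, then the interval from its branching to its return halves $V$.

*Proof.* We use induction on $|F|$. By Lemmas 4 and 6, only finitely many attempts fail. So the call either returns at step 1, which is correct, or reaches step 3.

At step 3 the vertex $v$ is not a sink of $F$, so $F\setminus v$ is nonempty. Both $F-e$ and $F|e$ are subgrids smaller than $F$, and each contains the current vertex when it is called.

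The first recursive call ends at a sink $v$ of $F-e$. If $e\notin s(v)$, then $v$ is a sink of $F$. Otherwise, regularity implies that $F-e$ contains no sink of $F$. But $F$ has a sink, which must then lie in $F|e$. By regularity again, the sink of $F|e$ found by the second call is a sink of $F$.

On return, the current vertex is a sink of $F$ for every member of $V$. At the moment of branching, it was a sink of $F$ for at most half of them. ∎

These two lemmas account for every pivot.

**Theorem 2.** For any class of $N$ regular outmaps and any starting vertex, Algorithm 2 reaches a sink of $E$ in at most
$$(n+1)(m-n+1)\log_2N+n$$
pivots.

*Proof.* Let $\ell=\log_2N$. Failed attempts are disjoint in time, so there are at most $\ell$ of them.

Call a branching call *lowest* if none of its children branches. Distinct lowest calls are not nested, and so they are disjoint in time. By Lemmas 4 and 7, there are at most $\ell$ of them.

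Every branching call is either lowest or an ancestor of a lowest call. Along a chain of branching calls, $|F|$ strictly decreases and lies between $n+1$ and $m$. The number $b$ of branching calls therefore satisfies $b\le(m-n)\ell$.

There are at most $2b+1$ calls in total, so at most $b+1$ of them do not branch. A successful attempt ends its call without branching. Hence at most $b+1$ attempts succeed.

Each attempt makes at most $n$ pivots, and each branching call makes at most one further pivot of its own. The total is at most
$$n(\ell+b+1)+b\le(n+1)(m-n+1)\ell+n.\qquad∎$$

Combining Theorem 2 with Lemmas 1 and 3 gives the following, with no nondegeneracy assumption.

**Corollary 1.** There are deterministic sign-only rules that, from any starting vertex,

1. solve every $n$-dimensional P-LCP in $O(n^5)$ pivots;
2. find an optimal strategy for Max in every discounted turn-based stochastic game, and hence in every discounted Markov decision process, in $O(m^2n^3\log(2m/n))$ improving switches.

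## 5 The Simplex Method

### 5.1 Outline of the Solution

On a grid, guessing the destination also gives a short route to it. On an unknown polytope it does not, so we let the estimator vote on entire walks.

We trust a walk only when nearly all of $V$ predicts it. The threshold is chosen so that any $m$ trusted walks occur together in one actual linear program. We then run the Kalai–Kleitman argument on trusted walks. It needs an actual program at just one point, to rule out a cycle of at most $m$ comparisons between faces. The result is a short trusted walk that ends either at a predicted optimum or just before an informative pivot.

### 5.2 Trusted Walks

Fix the current basis $B_0$ and the current version space $V$ of types. A *walk* of length $|\omega|=t$ is a sequence
$$\omega=(B_0,S_0),\,i_1,\,(B_1,S_1),\,\dots,\,i_t,\,(B_t,S_t).$$
A type *supports* $\omega$ if, under that type, the pivots $i_1,\dots,i_t$ are improving, visit the listed bases, and produce the observations $s(B_u)=S_u$ for all $u$. We say that $\omega$ *ends $I$-optimally* if $S_t\subseteq I\subseteq B_t$.

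**Definition 4.** A walk is *trusted* if more than $(1-1/m)|V|$ members of $V$ support it. An index $i\in S_t$ is *uncertain* after a trusted walk if no extension of that walk by the single pivot $i$ is trusted.

The observed walk of length zero is trusted, and so is every prefix of a trusted walk. By a union bound, any $m$ trusted walks have a common supporter.

For integers $k,r\ge0$, define $h(0,r)=0$. For $k\ge1$, define $h(k,0)=1$ and
$$h(k,r)=2h(k,\lfloor r/2\rfloor)+h(k-1,r)\qquad(r\ge1).$$
Let $H=h(d,m)$.

**Lemma 8.** $H\le2d\,m^{1+\log_2d}$.

*Proof.* Let $\lambda$ be the number of binary digits of $r$, with $\lambda=0$ when $r=0$. Unrolling the recurrence in $k$ gives $h(k,r)=2\sum_{j=1}^kh(j,\lfloor r/2\rfloor)$ for $r\ge1$. By induction on $\lambda$, we get $h(k,r)\le(2d)^\lambda$ for all $k\le d$. For $r=m$ we have $\lambda\le1+\log_2m$. ∎

The next lemma is the main step.

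**Lemma 9.** Some trusted walk of length at most $H$ either ends with $S_t=\emptyset$ or has an uncertain index.

*Proof.* Assume that no trusted walk of length at most $H$ has an uncertain index. We find one that ends with $S_t=\emptyset$.

Let $\omega$ be a trusted walk whose last basis contains $I$. An *$I$-continuation* of $\omega$ is a trusted walk that extends $\omega$ by zero or more pivots, none of them on an index in $I$. All the additional bases therefore contain $I$. Let $\mathrm{Enter}(\omega,I,u)$ be the set of indices that enter during the additional pivots of some $I$-continuation with at most $u$ additional pivots.

**Claim.** Let $\omega$ be a trusted walk whose last basis contains $I$, where $|I|=d-k$. Suppose that
$$|\omega|+h(k,r)\le H\qquad\text{and}\qquad|\mathrm{Enter}(\omega,I,h(k,r))|\le r .$$
Then some $I$-continuation of $\omega$ with at most $h(k,r)$ additional pivots ends $I$-optimally.

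The lemma follows by taking the walk of length zero, with $I=\emptyset$, $k=d$ and $r=m$. We prove the claim by induction on $k+r$.

*Base cases.* If $k=0$, then $I$ is the last basis of $\omega$, and $\omega$ already ends $I$-optimally.

Suppose $k\ge1$ and $r=0$. If $\omega$ did not end $I$-optimally, its last improving set would contain some $i\notin I$. This index is not uncertain, so some extension by the pivot $i$ is trusted. An index enters in that pivot, contradicting $\mathrm{Enter}(\omega,I,1)=\emptyset$.

*Inductive step.* Let $k,r\ge1$, and put
$$g=h(k,\lfloor r/2\rfloor),\qquad R=\mathrm{Enter}(\omega,I,h(k,r)),\qquad Q=\mathrm{Enter}(\omega,I,g)\subseteq R.$$
If $|Q|\le\lfloor r/2\rfloor$, the claim for $(k,\lfloor r/2\rfloor)$ finishes the proof. So assume $|Q|\ge\lfloor r/2\rfloor+1$.

We build the continuation in three pieces, of lengths at most $g$, $h(k-1,r)$ and $g$. These lengths sum to $h(k,r)$. Consequently the length hypothesis holds each time we use induction below, and every index that enters in one of the pieces belongs to $R$.

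*Reaching the top of each face.* For each $f\in Q$, choose an $I$-continuation of $\omega$ with at most $g$ additional pivots, in the last of which $f$ enters. Then $f\notin I$, and the last basis contains $I+f$.

The $(I+f)$-continuations of this walk are also $I$-continuations of $\omega$. Within $h(k-1,r)$ further pivots, only indices in $R$ enter in them. The claim for $(k-1,r)$ therefore gives an $I$-continuation $\omega_f$ of $\omega$ that ends $(I+f)$-optimally. It has at most $g+h(k-1,r)$ additional pivots.

*Choosing a highest face.* Form a directed graph on $Q$, with an arc $f\to f'$ whenever $f'\in\mathrm{Enter}(\omega_f,I,g)$. We show that it has no directed cycle, including loops.

A simple cycle has at most $m$ arcs. For each arc $f\to f'$, choose a trusted continuation of $\omega_f$ that witnesses it. These walks have a common supporter, which is the type of an actual linear program. In that program, for each $f$ on the cycle, let $\mu_f$ be the maximum of the objective over $P_{I+f}$.

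The witness for $f\to f'$ passes through an $(I+f)$-optimal basis, whose value is $\mu_f$. After at least one more improving pivot, it reaches a vertex of $P_{I+f'}$. Thus $\mu_f<\mu_{f'}$. These inequalities cannot hold all the way around a cycle.

*Finishing.* Since the graph is acyclic, some $f\in Q$ has no outgoing arc. Then $\mathrm{Enter}(\omega_f,I,g)\subseteq R\setminus Q$, and
$$|R\setminus Q|\le r-\lfloor r/2\rfloor-1\le\lfloor r/2\rfloor .$$
Apply the claim for $(k,\lfloor r/2\rfloor)$ to $\omega_f$ and $I$. It gives an $I$-optimal ending within $g$ more pivots. ∎

### 5.3 The Algorithm

> **Algorithm 3.** Start with all types that agree with the initial observation. Run the following *phase* repeatedly, stopping as soon as $s(B)=\emptyset$.
>
> 1. For the current basis and version space, find a walk $\omega$ as in Lemma 9.
> 2. Perform the pivots of $\omega$ in order. If an observation differs from its prediction, end the phase.
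> 3. If $\omega$ is completed and the basis is not optimal, pivot on an index that was uncertain after $\omega$.

Every pivot is improving, because it is chosen from a predicted improving set that has just been confirmed.

**Theorem 3.** On every nondegenerate linear program over a polytope, with $d$ variables and $m$ constraints, and from every starting vertex, Algorithm 3 reaches an optimum in
$$O\!\left(d^3\,m^{3+\log_2d}\log m\right)$$
pivots.

*Proof.* A phase makes at most $H+1$ pivots. Consider a phase that starts with version space $V$ and does not reach an optimum.

If it ends in step 2, all supporters of $\omega$ are removed. Fewer than $|V|/m\le(1-1/m)|V|$ types remain. If it ends in step 3, the walk actually taken was not trusted. Only its supporters remain, and there are at most $(1-1/m)|V|$ of them.

By Lemma 4, there are at most $m\ln N+1$ phases, and so at most $(H+1)(m\ln N+1)$ pivots. Lemmas 3 and 8 give the stated bound. ∎

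**Remark 1.** Each class in Lemma 3 can be listed using a decision procedure for the first-order theory of the reals, so all three algorithms are computable. The proofs also allow $\mathcal C$ to be a multiset. For inputs whose entries have at most $L$ bits, we can take one member per input. Then $\log N$ is polynomial in $L$ and the dimensions, and Algorithms 1 and 2 run in polynomial space by enumerating inputs and vertices.

## 6 Conclusion and Future Directions

Knowing only which conditions are violated is enough to solve P-LCPs and stochastic games in polynomially many pivots, and linear programs in quasi-polynomially many. It follows that a superpolynomial lower bound against all sign-only rules on cubes cannot use realizable orientations, or any other family with only $2^{\mathrm{poly}(n)}$ members.

Several questions remain. The most important is the cost of choosing a pivot: a polynomial-time implementation of Algorithm 2 would solve P-LCPs and turn-based stochastic games in polynomial time. Our results also leave open the query complexity of arbitrary USOs, and the correct exponents for realizable ones. Finally, a polynomial bound in Theorem 3 would imply that simple polytopes always have monotone paths of polynomial length to the optimum. Does the converse hold, so that short paths, if they always exist, can always be found from signs alone?
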